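# Dual convergence of the proximal point method with separable Bregman distances: convex objectives and regularly varying barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multipliers generated by the proximal point method with a separable Bregman distance when a differentiable convex function is minimized subject to $Ax=b$, $x\ge0$. The problem is assumed solvable and strictly feasible, and the stepsizes non-summable. We prove that the multipliers converge, without averaging, whenever the primal iterates are bounded and the barrier either satisfies a regular variation condition or is definable in an o-minimal structure. Boundedness is automatic for the entropy, for analytic objectives, and for bounded solution sets. For barriers with identical components and positive second derivative, the regular variation condition is also necessary. If it fails, the multipliers diverge for some linear program with at most three variables and some choice of stepsizes.

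## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, and consider the problem

$$\min\{f(x): Ax=b,\ x\ge0\}.\tag{1}$$

Given a separable barrier $\varphi(x)=\sum_j\varphi_j(x_j)$ for the non-negative orthant, with Bregman distance $D_\varphi$, the proximal point method computes

$$x^{k+1}=\arg\min\{f(x)+\lambda_kD_\varphi(x,x^k):Ax=b\},\tag{2}$$

where $x^0>0$, $\lambda_k>0$ and $\sum_k\lambda_k^{-1}=+\infty$. Each subproblem also yields the vector

$$s^k\equiv\lambda_k\big(\nabla\varphi(x^k)-\nabla\varphi(x^{k+1})\big),\tag{3}$$

which lies in $\nabla f(x^{k+1})+\operatorname{Im}A^{\mathrm T}$ and estimates the multiplier of the constraint $x\ge0$. We ask for which barriers the dual sequence $\{s^k\}$ converges.

The primal theory of (2) is developed in Censor and Zenios [1] and Chen and Teboulle [2]. On the dual side, most results concern weighted averages of the multipliers; see Tseng and Bertsekas [3]. Iusem and Monteiro [4] proved convergence of these averages for problem (1) and a large class of barriers, and Alvarez, Bolte and Brahic [5] obtained a continuous-time counterpart. The recent results of Chen and So [6] and Chen, Fan and So [7] concern convergence of the primal iterates, and use averaged optimality conditions to show that the limit is stationary.

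Less is known about $\{s^k\}$ itself. The closest result is Theorem 4.3 of Cruz Neto, Ferreira, Iusem and Monteiro [8]. It states that $\{s^k\}$ converges when $f$ is linear and, for some $\gamma\in(0,1)$,

$$\lim_{t\to0}\frac{-\varphi_j'(t)}{\varphi_j''(t)^\gamma}\in(0,\infty),\qquad j=1,\dots,n.\tag{4}$$

That article leaves open the case of non-linear $f$, as well as the entropy $t\log t$, which violates (4). For linear programs of transport type with entropic kernels and bounded $\lambda_k$, Hou, Tang and Toh [9] have shown that the Karush–Kuhn–Tucker (KKT) residual converges R-linearly.

We prove two results for solvable, strictly feasible problems.

1. **Convergence (Theorem 4.3).** For every differentiable convex $f$, the sequence $\{s^k\}$ converges to a dual solution, provided that $\{x^k\}$ is bounded and $\varphi$ satisfies hypotheses H1 and H2 of section 2. These cover the barriers of [8], the entropy, exponentially steep barriers, and mixtures of entropic, logarithmic and power barriers across the coordinates. Boundedness is automatic for linear $f$, so the theorem contains that of [8]. It is also automatic for the entropy with any $f$. We do not assume strict complementarity, non-degeneracy, Lipschitz continuity of $\nabla f$, or convergence of $\{x^k\}$.

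2. **Characterization (Theorem 4.4).** Let all $\varphi_j$ equal one barrier $\phi$ with $\phi''>0$. Then dual convergence holds for all linear programs and all stepsizes if and only if $\phi''$ is regularly varying at $0$ or $u(\phi^*)''(-u)$ is slowly varying at $+\infty$. Thus, among such barriers, the class in Theorem 4.3 cannot be enlarged.

The proof in [8] places the iterates on a central path and writes $s^k$ as a difference quotient along that path. We keep the difference quotient. For non-linear $f$, however, the iterates need not lie on one central path. We therefore show that the dual limit is asymptotically tangent to $-\nabla\varphi(\{x>0:Ax=b\})$ along every approximately central sequence. A uniform bound on scaled projections, due to Dikin [10], Stewart [11] and Todd [12], then controls the error caused by the variation of $\nabla f$. This bound is a standard tool for the dual estimates of affine scaling methods; see Monteiro and Tsuchiya [13]. O-minimality was applied to central paths by Graña Drummond and Peterzil [14].

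Section 2 contains the assumptions and basic tools. Section 3 studies approximately central sequences. The two main theorems are proved in section 4, and section 5 contains some remarks. A technical lemma for the characterization is proved in the Appendix.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{supp}z$ for the set of indices $j$ with $z_j\ne0$, and $z_J$ for the subvector indexed by $J$. The orthogonal projector onto a subspace $E$ is $P_E$, and $P\equiv P_{\operatorname{Null}A}$. Hence $Pz=0$ if and only if $z\in\operatorname{Im}A^{\mathrm T}$. The conjugate of $\phi$ is $\phi^*$. The relation $g\sim h$ means $g/h\to1$.

## 2. Preliminaries

We assume throughout that problem (1) satisfies:

**(A1)** Its solution set $X^*$ is non-empty.

**(A2)** $\mathcal F^0\equiv\{x>0:Ax=b\}$ is non-empty.

For $c\in\mathbb R^n$, consider the linear program

$$\min\{c^{\mathrm T}x:Ax=b,\ x\ge0\}\tag{5}$$

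and its dual optimal set

$$S^*(c)\equiv\{s\in c+\operatorname{Im}A^{\mathrm T}: s\ge0,\ s^{\mathrm T}x=0\text{ for some feasible }x\}.$$

Every element of $S^*(c)$ is complementary to every solution of (5).

Take $x^*\in X^*$ and put $c^*\equiv\nabla f(x^*)$. As is well known, $c^*$ does not depend on $x^*$. Indeed, for $\hat x\in X^*$ we have $0=f(\hat x)-f(x^*)\ge(c^*)^{\mathrm T}(\hat x-x^*)\ge0$. Thus $\hat x$ minimizes $f(x)-(c^*)^{\mathrm T}x$ on $\mathbb R^n$, and $\nabla f(\hat x)=c^*$. Since $x^*$ solves (5) for $c=c^*$, the set $S^*(c^*)$ consists of the KKT multipliers of the constraint $x\ge0$ in (1).

Our standing hypothesis on the barrier is the following.

**(H1)** Each $\varphi_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed and strictly convex, is twice continuously differentiable on $(0,\infty)$, and satisfies $\lim_{t\downarrow0}\varphi_j'(t)=-\infty$.

For $y>0$, let $D_\varphi(x,y)\equiv\varphi(x)-\varphi(y)-\nabla\varphi(y)^{\mathrm T}(x-y)$. We also set

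$$q\equiv-\varphi_1',\qquad\theta\equiv q^{-1},\qquad\omega(u)\equiv-u\,\theta'(u)=u\,(\varphi_1^*)''(-u).$$

The function $\theta$ decreases to $0$ at $+\infty$. The function $\omega$ is defined for large $u$ when $\varphi_1''>0$ near $0$.

A function $g$ that is positive and continuous near $0^+$ (or near $+\infty$) is *regularly varying* there if $g(at)/g(t)$ has a finite positive limit for every $a>0$. The limit is then $a^\alpha$ for some *index* $\alpha$, and $g$ is *slowly varying* if $\alpha=0$. The convergence is locally uniform in $a$, and $\log g(t)/\log t\to\alpha$. Moreover, if $t_k$ and $t_k'$ both tend to the endpoint in question, then

$$t_k'/t_k\to a\in[0,\infty]\quad\Longrightarrow\quad g(t_k')/g(t_k)\to a^\alpha,\tag{6}$$

provided that $\alpha\neq0$ or $0<a<\infty$. See Bingham, Goldie and Teugels [15, Theorems 1.4.1, 1.5.2 and 1.5.6].

From the theory of o-minimal structures on the real field, we use closure under first-order definitions and the following two facts; see van den Dries and Miller [16, section 4].

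- *Monotonicity.* A definable function on $(0,\delta)$ is $C^1$, and either constant or strictly monotone, on some $(0,\delta')$.
- *Curve selection.* Every point in the closure of a definable set $Z$ is the limit at $0$ of a definable curve $(0,\delta)\to Z$.

Our second hypothesis is:

**(H2)** At least one of the following holds.

- **(a)** $\varphi_1''$ is regularly varying at $0$, and $\varphi_j''(t)/\varphi_1''(t)\to w_j\in(0,\infty)$ as $t\to0$, for every $j$.
- **(b)** $\varphi_1=\dots=\varphi_n$, $\varphi_1''>0$ near $0$, and $\omega$ is slowly varying at $+\infty$.
- **(c)** The restrictions of $\varphi_1,\dots,\varphi_n$ to $(0,\infty)$ are definable in one o-minimal structure.

In case (a), $\varphi_1''$ is not integrable at $0$, so its index is $-1-\kappa$ for some $\kappa\ge0$. L'Hospital's rule gives

$$-\varphi_j'(t)\sim w_jq(t),\qquad q(at)/q(t)\to a^{-\kappa}\qquad(t\to0).\tag{7}$$

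*Example 2.1*

(i) Condition (4) implies $\varphi_j''(t)\sim C_jt^{-1-\kappa}$ with $C_j>0$ and $\kappa=\gamma/(1-\gamma)$; combine (4) with [8, (A8)]. Hence it implies H2(a).

(ii) The barriers $t\log t$ and $(t^2+t)\log t$ satisfy H2(a) with $\kappa=0$.

(iii) If $\varphi_j'(t)=-e^{1/t}$ for all $j$, then $\omega(u)=(\log u)^{-2}$ and H2(b) holds.

(iv) By Wilkie's theorem [17], H2(c) holds when each $\varphi_j$ is given by a finite formula in arithmetic operations, real powers, $\exp$ and $\log$. No relation between the components is required.

The next lemma is standard. It shows that (2) is well defined. After discarding the first iterate, we may and do assume that $x^0\in\mathcal F^0$.

**Lemma 2.2** *Let $g:\mathbb R^n\to\mathbb R$ be convex, differentiable and bounded below on the feasible set, and let $y>0$. Then $g+D_\varphi(\cdot,y)$ has a unique minimizer $x$ subject to $Ax=b$. It satisfies $x\in\mathcal F^0$ and $P(\nabla g(x)+\nabla\varphi(x)-\nabla\varphi(y))=0$.*

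*Proof* The closed strictly convex function $D_\varphi(\cdot,y)$ has the single minimizer $y$, so its level sets are compact. This gives existence and uniqueness. If the minimizer had a zero component, the directional derivative towards a point of $\mathcal F^0$ would be $-\infty$. The last assertion is the optimality condition. ∎

We use the Dikin–Stewart–Todd bound in the following form.

**Lemma 2.3** *For each subspace $E\subseteq\mathbb R^n$ there is a constant $K_E$ such that $\|u\|\le K_E\|P_Eu\|$ whenever $u$ has the same sign vector as some element of $E$. In particular, with $K\equiv K_{\operatorname{Null}A}$,*

$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le K\,\|P(\nabla\varphi(x)-\nabla\varphi(x'))\|\qquad\forall x,x'\in\mathcal F^0.\tag{8}$$

*Proof* For each of the finitely many sign vectors occurring in $E$, fix a representative $d\in E$ whose non-zero entries have modulus at least $1$. If $u$ has that sign vector, then

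$$\|u\|\le\sum_j|u_j|\le d^{\mathrm T}u\le\|d\|\,\|P_Eu\|.$$

For (8), note that $\nabla\varphi(x)-\nabla\varphi(x')$ has the sign vector of $x-x'\in\operatorname{Null}A$. ∎

## 3. Limiting behavior of approximately central sequences

Fix $c\in\mathbb R^n$. We call a sequence $\{(x^k,\mu_k)\}\subset\mathcal F^0\times(0,\infty)$ *$c$-central* if $\{x^k\}$ is bounded, $\mu_k\to0$, and

$$\sigma^k\equiv-\mu_k\nabla\varphi(x^k)\quad\text{satisfies}\quad P\sigma^k\to Pc.$$

No rate is imposed on the last limit. In this section $\{x^k\}$ need not come from (2). We assume that a $c$-central sequence exists, and write $S^*=S^*(c)$ and $N=\bigcup_{s\in S^*}\operatorname{supp}s$.

### 3.1 The dual limit

**Lemma 3.1** *For a $c$-central sequence, the following statements hold:*

(i) *$\{\sigma^k\}$ is bounded, its cluster points belong to $S^*$, and $x_N^k\to0$;*

(ii) *if $z\in\operatorname{Im}A^{\mathrm T}$ and $\operatorname{supp}z\subseteq N$, then $z^{\mathrm T}x^k=0$ for all $k$.*

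*Proof* Apply (8) to $x^k$ and a fixed point of $\mathcal F^0$, and multiply by $\mu_k$. This shows that $\{\sigma^k\}$ is bounded. Let $(\bar x,\bar s)$ be a cluster point of $\{(x^k,\sigma^k)\}$. If $\bar x_j>0$, then $\bar s_j=0$. If $\bar x_j=0$, then $\bar s_j\ge0$ by H1. Since $P\bar s=Pc$, the point $\bar x$ solves (5) and $\bar s\in S^*$. Complementarity gives $\bar x_N=0$, which proves (i). For (ii), we have $z^{\mathrm T}x^k=z^{\mathrm T}\bar x=0$. ∎

**Proposition 3.2** *Under H1 and H2 there is a point $s^*=s^*(c)\in S^*$ such that $\sigma^k\to s^*$ for every $c$-central sequence. In cases (a) and (b) it has the following description.*

(i) *Under H2(a) with $\kappa>0$, it is the unique maximizer of $\sum_{j\in N}\int_1^{s_j}(w_j/r)^{1/\kappa}\,dr$ over $\{s\in S^*:s_N>0\}$.*

(ii) *Under H2(a) with $\kappa=0$, it is the unique point of $S^*$ at which the non-decreasing rearrangement of $(s_j/w_j)_{j\in N}$ is lexicographically largest.*

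(iii) *Under H2(b), it is the unique minimizer of $\sum_js_j\log s_j$ among the maximizers of $\sum_js_j$ over $S^*$.*

The limit in (i) is the one found in [4, 8] for power-like barriers. For equal weights, the limit in (ii) is the centroid of Cominetti and San Martín [18]; see also [4].

*Proof* Subsequences of $c$-central sequences are $c$-central. By Lemma 3.1, it suffices to assume that $(x^k,\sigma^k)\to(\bar x,\bar s)$ and to show that $\bar s$ does not depend on the sequence. Lemma 3.1(ii) gives

$$\sum_{j\in N}(s_j-\bar s_j)\,x_j^k=0\qquad\forall s\in S^*,\ \forall k.\tag{9}$$

Under H2(a), relation (7) also gives $\mu_kq(x_j^k)\to\bar s_j/w_j$ for $j\in N$.

*Case (a) with $\kappa>0$.* Let $t_k=\theta(1/\mu_k)$, so that $t_k\to0$ and $q(x_j^k)/q(t_k)\to\bar s_j/w_j$. Applying (6) along subsequences, we obtain

$$x_j^k/t_k\to(w_j/\bar s_j)^{1/\kappa}\in(0,\infty],\qquad j\in N.$$

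By convexity, some $s\in S^*$ has $s_N>0$. For this $s$, divide (9) by $t_k$. The terms with $\bar s_j>0$ stay bounded, while any term with $\bar s_j=0$ would tend to $+\infty$. Hence $\bar s_N>0$. Passing to the limit for arbitrary $s\in S^*$ gives

$$\sum_{j\in N}(s_j-\bar s_j)(w_j/\bar s_j)^{1/\kappa}=0.$$

Thus $\bar s$ maximizes the strictly concave function in (i).

*Case (a) with $\kappa=0$.* If $i,j\in N$ and $\bar s_i/w_i<\bar s_j/w_j$, then $x_j^k/x_i^k\to0$. Otherwise $x_i^k\le Cx_j^k$ along a subsequence, for some constant $C$. Then $q(x_i^k)\ge q(Cx_j^k)\sim q(x_j^k)$, a contradiction.

Take $s\in S^*$ with $s\ne\bar s$. Let $J=\operatorname{supp}(s-\bar s)$, and let $I$ be the set of indices minimizing $\bar s_j/w_j$ over $J$. The terms of (9) outside $I$ are $o(\sum_{i\in I}x_i^k)$. Therefore we cannot have $s_i>\bar s_i$ for all $i\in I$, and so

$$\min_{j\in J}s_j/w_j<\min_{j\in J}\bar s_j/w_j.$$

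The two vectors agree outside $J$, so the rearrangement for $s$ is lexicographically smaller than that for $\bar s$. This proves (ii).

*Case (b).* Locally uniformly in $a>0$,

$$\frac{\theta(au)-\theta(u)}{\omega(u)}=-\int_1^a\frac{\omega(ru)}{\omega(u)}\,\frac{dr}r\to-\log a\qquad(u\to\infty).$$

Since $\theta>0$ and $a$ can be arbitrarily large, $\theta(u)/\omega(u)\to\infty$. Put $u_k=1/\mu_k$. As $x_j^k=\theta(u_k\sigma_j^k)$, we can write

$$x_j^k=\theta(u_k)+\omega(u_k)\,\ell_j^k,\qquad\ell_j^k\to-\log\bar s_j\in(-\infty,+\infty].\tag{10}$$

When $\bar s_j=0$, this limit follows from the monotonicity of $\theta$. Equation (9) becomes

$$\frac{\theta(u_k)}{\omega(u_k)}\sum_j(s_j-\bar s_j)+\sum_j(s_j-\bar s_j)\,\ell_j^k=0.$$

The second sum is bounded below, so $\sum_js_j\le\sum_j\bar s_j$. If equality holds, the second sum vanishes for all large $k$. This forces $\operatorname{supp}s\subseteq\operatorname{supp}\bar s$ and $\sum_{\bar s_j>0}(s_j-\bar s_j)(1+\log\bar s_j)=0$. Strict convexity of $t\log t$ now proves (iii).

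*Case (c).* The set

$$Z=\{(\mu,x,\sigma):\mu>0,\ x\in\mathcal F^0,\ \sigma=-\mu\nabla\varphi(x)\}\tag{11}$$

is definable and has $(0,\bar x,\bar s)$ in its closure. Select a definable curve in $Z$ tending to this point. Its first coordinate is positive and tends to $0$, so by monotonicity it can serve as the parameter. We obtain a curve $(\mu,x(\mu),\sigma(\mu))\in Z$, defined for all small $\mu>0$, with $\sigma(\mu)\to\bar s$.

A second $c$-central sequence with limit $\hat s$ gives a second curve, with $\hat\sigma(\mu)\to\hat s$. By (8),

$$\|\sigma(\mu)-\hat\sigma(\mu)\|\le K\|P(\sigma(\mu)-\hat\sigma(\mu))\|\to K\|P(\bar s-\hat s)\|=0.$$

Hence $\bar s=\hat s$. ∎

### 3.2 Asymptotic tangency

The next result is what allows us to dispense with averaging.

**Theorem 3.3** *Under H1 and H2, every $c$-central sequence satisfies*

$$\operatorname{dist}\big(s^*,\ \nabla^2\varphi(x^k)\operatorname{Null}A\big)\to0.$$

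*Proof* Suppose not. After passing to a subsequence, the distance is at least some $\varepsilon>0$ for all $k$, and $x^k\to\bar x$.

*Case (c).* Add to (11) the definable condition $\operatorname{dist}(s^*,\nabla^2\varphi(x)\operatorname{Null}A)\ge\varepsilon$. As above, the resulting set contains a definable $C^1$ curve $(\mu,x(\mu),\sigma(\mu))$ with $\sigma(\mu)\to s^*$. By monotonicity, each $\mu\dot\sigma_j(\mu)$ has a limit in $[-\infty,+\infty]$ as $\mu\to0$. This limit is $0$, because $\sigma_j$ is bounded and $1/\mu$ is not integrable at $0$. Differentiating $\sigma=-\mu\nabla\varphi(x)$, as in [8, (15)], we get

$$\mu^2\nabla^2\varphi(x(\mu))\,\dot x(\mu)=\sigma(\mu)-\mu\dot\sigma(\mu)\to s^*.$$

Since $\dot x(\mu)\in\operatorname{Null}A$, this is a contradiction.

*Cases (a) and (b).* Put $H_j^k=\varphi_j''(x_j^k)$ and $N^+=\operatorname{supp}s^*\subseteq N$. In case (b), for small $t$,

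$$\varphi_1''(t)=q(t)/\omega(q(t)),\tag{12}$$

and $u/\omega(u)$ is regularly varying with index $1$. Thus, in both cases, $H_j^k\to\infty$ for $j\in N^+$.

We first claim that

$$H_i^k/H_j^k\to0\qquad\forall i\notin N^+,\ j\in N^+.\tag{13}$$

This is clear if $\bar x_i>0$. If $\bar x_i=0$, then $\sigma_i^k/\sigma_j^k\to0$ gives $q(x_i^k)/q(x_j^k)\to0$. In case (b), the claim now follows from (12) and (6). In case (a) we have $x_i^k/x_j^k\to\infty$, since $x_i^k\le Cx_j^k$ along a subsequence would give $q(x_i^k)\ge q(Cx_j^k)\sim C^{-\kappa}q(x_j^k)$. The claim follows from (6) applied to $\varphi_1''$.

Next, let $z\in\operatorname{Im}A^{\mathrm T}$ have non-empty support $J\subseteq N^+$. We claim that

$$\Big(\min_{j\in J}H_j^k\Big)\sum_{j\in J}\frac{z_js_j^*}{H_j^k}\to0.\tag{14}$$

Every subsequence has a further subsequence along which, for a fixed $i\in J$, we have $x_j^k/x_i^k\to a_j\in[0,1]$ for all $j\in J$. It suffices to prove (14) along such a subsequence. Lemma 3.1(ii) gives $\sum_{j\in J}z_ja_j=0$. Moreover,

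$$\frac{s_j^*/H_j^k}{s_i^*/H_i^k}\to a_j,\qquad j\in J.\tag{15}$$

To see this in case (a), note that $\rho\equiv q/\varphi_1''$ is regularly varying with index $1$ and that $s_j^*/H_j^k\sim\sigma_j^k/H_j^k\sim\mu_k\rho(x_j^k)$; then apply (6). In case (b), relation (10) and $\theta/\omega\to\infty$ give $a_j=1$, while (12) gives

$$s_j^*/H_j^k\sim\mu_k\,\omega(\sigma_j^k/\mu_k)\sim\mu_k\,\omega(1/\mu_k).$$

This proves (15). It follows that $H_i^k\sum_{j\in J}z_js_j^*/H_j^k\to s_i^*\sum_{j\in J}z_ja_j=0$, which implies (14).

By our assumption, there are unit vectors $y^k$ orthogonal to $\nabla^2\varphi(x^k)\operatorname{Null}A$ with $(y^k)^{\mathrm T}s^*\ge\varepsilon$. Then $\nabla^2\varphi(x^k)y^k\in\operatorname{Im}A^{\mathrm T}$. We may assume that all these vectors lie in one closed orthant. The intersection of that orthant with $\operatorname{Im}A^{\mathrm T}$ is a cone generated by a finite set $G$ of non-zero vectors. Write

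$$\nabla^2\varphi(x^k)y^k=\sum_{z\in G}\alpha_z^k\,z,\qquad\alpha_z^k\ge0.$$

There is no cancellation in this sum, so $\alpha_z^k|z_j|\le H_j^k|y_j^k|\le H_j^k$ for all $z\in G$ and all $j$. For large $k$,

$$(y^k)^{\mathrm T}s^*=\sum_{z\in G}\alpha_z^k\sum_{j\in N^+}\frac{z_js_j^*}{H_j^k}.$$

If $z_i\neq0$ for some $i\notin N^+$, then $\alpha_z^k=O(H_i^k)$, and the term indexed by $z$ tends to $0$ by (13). Otherwise $\alpha_z^k=O(\min_{j\in\operatorname{supp}z}H_j^k)$, and it tends to $0$ by (14). Thus $(y^k)^{\mathrm T}s^*\to0$, a contradiction. ∎

## 4. The proximal sequence

Put $\tau_0=0$ and $\tau_k=\sum_{i<k}\lambda_i^{-1}$, so that $\tau_k\to\infty$.

### 4.1 Convergence of the dual sequence

We first collect the primal facts that we need. The estimate behind (i) is that of Chen and Teboulle [2].

**Proposition 4.1** *Assume A1, A2 and H1, and let $\{x^k\}$ be generated by (2).*

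(i) *The values $f(x^k)$ decrease to the optimal value. If $\{x^k\}$ is bounded, then $\nabla f(x^k)\to c^*$.*

(ii) *The sequence $\{x^k\}$ is bounded under any one of the following conditions:*

- **(B1)** *$X^*$ is bounded;*
- **(B2)** *$\varphi_j(0)<\infty$ and $\int_1^\infty t\varphi_j''(t)\,dt=\infty$ for all $j$, as for the entropy;*
- **(B3)** *$f$ is real analytic on $\mathbb R^n$, for example linear or quadratic.*

*Proof* The values $f(x^k)$ are non-increasing by (2). For feasible $x\in\operatorname{dom}\varphi$,

$$\frac{f(x^{k+1})-f(x)}{\lambda_k}\le\frac{(s^k)^{\mathrm T}(x^{k+1}-x)}{\lambda_k}=D_\varphi(x,x^k)-D_\varphi(x,x^{k+1})-D_\varphi(x^{k+1},x^k).\tag{16}$$

Summation gives $\tau_k(f(x^k)-f(x))\le D_\varphi(x,x^0)$. Since $\mathcal F^0$ is dense in the feasible set, the values converge to the optimum. All cluster points of $\{x^k\}$ therefore lie in $X^*$. The gradient of a differentiable convex function is continuous, so (i) follows.

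Under B1, the level sets of $f$ on the feasible set are bounded.

Under B2, inequality (16) gives $D_\varphi(x^*,x^k)\le D_\varphi(x^*,x^0)<\infty$ for $x^*\in X^*$. The function $t\mapsto D_{\varphi_j}(x_j^*,t)$ has derivative $(t-x_j^*)\varphi_j''(t)$, so it tends to $+\infty$ with $t$. Hence $\{x^k\}$ is bounded.

Under B3, suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to d$ along a subsequence. Then $d\ge0$, $Ad=0$, and $d$ is a recession direction of $\{f\le f(x^0)\}$. For $x^*\in X^*$, the convex function $r\mapsto f(x^*+rd)$ is bounded above on $[0,\infty)$ and minimal there at $0$. It is therefore constant on $[0,\infty)$, and on $\mathbb R$ by analyticity. The gradient inequality then gives $d^{\mathrm T}\nabla f(x)=0$ for every $x$. Thus $d^{\mathrm T}s^k=0$, and $d^{\mathrm T}\nabla\varphi(x^k)=d^{\mathrm T}\nabla\varphi(x^0)$ for all $k$. This is impossible once $x_j^k>x_j^0$ for all $j\in\operatorname{supp}d$. ∎

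The next result does not refer to an objective function.

**Proposition 4.2** *Assume H1 and H2. Let $\{x^k\}\subset\mathcal F^0$ be any bounded sequence, let $\lambda_k>0$ satisfy $\sum_k\lambda_k^{-1}=\infty$, and define $s^k$ by (3). If $Ps^k\to Pc$, then $s^k\to s^*(c)$.*

*Proof* Let $\hat u(\tau)$ be the piecewise linear function with nodes $\hat u(\tau_k)=-\nabla\varphi(x^k)$. Its slope on $(\tau_k,\tau_{k+1})$ is $s^k$. On that interval $\hat u(\tau)=-\nabla\varphi(\hat x(\tau))$, where $\hat x_j(\tau)$ lies between $x_j^k$ and $x_j^{k+1}$. In particular, $\hat x$ is positive and bounded. Define

$$x(\tau)=\arg\min\{D_\varphi(x,\hat x(\tau)):Ax=b\},\qquad u(\tau)=-\nabla\varphi(x(\tau)).$$

By Lemma 2.2, $x(\tau)\in\mathcal F^0$ and $Pu(\tau)=P\hat u(\tau)$. Clearly $x(\tau_k)=x^k$.

The vector $x(\tau)-\hat x(\tau)$ has the same sign vector as $\hat u(\tau)-u(\tau)\in E\equiv\operatorname{Im}A^{\mathrm T}$. Lemma 2.3 gives

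$$\|x(\tau)-\hat x(\tau)\|\le K_E\|P_E(x(\tau)-\hat x(\tau))\|=K_E\|P_E(x^0-\hat x(\tau))\|,$$

so $x(\cdot)$ is bounded. Also $Pu(\tau)/\tau\to Pc$, because $Ps^k\to Pc$. Hence $(x(\tau),1/\tau)$ is $c$-central along every sequence $\tau\to\infty$. By Theorem 3.3, there are vectors $d(\tau)\in\operatorname{Null}A$ such that

$$h(\tau)\equiv\nabla^2\varphi(x(\tau))\,d(\tau)\to s^*(c).$$

Since $\{Ps^k\}$ is bounded, (8) shows that $u$ is Lipschitz continuous. Let $\tau\in(\tau_k,\tau_{k+1})$ be a point at which $u$ is differentiable. For small $\delta>0$, both $x(\tau+\delta)$ and $x(\tau)-\delta d(\tau)$ belong to $\mathcal F^0$, and

$$\nabla\varphi\big(x(\tau)-\delta d(\tau)\big)-\nabla\varphi\big(x(\tau+\delta)\big)=\delta\big(\dot u(\tau)-h(\tau)\big)+o(\delta).$$

Apply (8), divide by $\delta$, and let $\delta\to0$. We obtain

$$\|\dot u(\tau)-h(\tau)\|\le K\|Ps^k-Ph(\tau)\|.$$

The right-hand side tends to $0$ as $\tau\to\infty$, since $Ps^*(c)=Pc$. Thus $\dot u(\tau)\to s^*(c)$ as $\tau\to\infty$ outside a null set. Consequently

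$$s^k=\frac1{\tau_{k+1}-\tau_k}\int_{\tau_k}^{\tau_{k+1}}\dot u(\tau)\,d\tau\to s^*(c).\qquad∎$$

We can now state our first main result.

**Theorem 4.3** *Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and assume A1, A2, H1 and H2. Let $\{x^k\}$ and $\{s^k\}$ be given by (2) and (3), with $\sum_k\lambda_k^{-1}=\infty$. If $\{x^k\}$ is bounded, and in particular if one of B1–B3 holds, then*

$$\lim_{k\to\infty}s^k=s^*(c^*).$$

*The limit is a KKT multiplier of (1), and it does not depend on $x^0$ or $\{\lambda_k\}$.*

*Proof* By Lemma 2.2 and Proposition 4.1, $Ps^k=P\nabla f(x^{k+1})\to Pc^*$. Apply Proposition 4.2. ∎

### 4.2 Characterization of the barriers

**Theorem 4.4** *Let $\phi$ be a function of one variable that satisfies H1 and has $\phi''>0$ on $(0,\infty)$. In each dimension, use the barrier $\varphi(x)=\sum_j\phi(x_j)$. The following statements are equivalent.*

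(i) *The sequence $\{s^k\}$ converges for every linear program with $n\le3$ satisfying A1 and A2, every $x^0\in\mathcal F^0$, and every positive $\{\lambda_k\}$ with $\sum_k\lambda_k^{-1}=\infty$.*

(ii) *The sequence $\{s^k\}$ converges for every problem (1) satisfying A1 and A2, and all such $x^0$ and $\{\lambda_k\}$ for which $\{x^k\}$ is bounded.*

(iii) *Either $\phi''$ is regularly varying at $0$, or $u(\phi^*)''(-u)$ is slowly varying at $+\infty$.*

*Proof* Theorem 4.3 shows that (iii) implies (ii). Proposition 4.1(ii) shows that (ii) implies (i).

Assume (i). Adding a linear function to $\phi$ leaves the method unchanged and translates the argument of $\theta$, which by (6) does not affect (iii). We may therefore assume that $\phi'(1)=0$.

Consider a linear program as in (i), with cost $c$. By Lemma 2.2 and (8), for each $\tau\ge0$ there is a unique $x(\tau)\in\mathcal F^0$ such that

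$$u(\tau)\equiv-\nabla\varphi(x(\tau))\in-\nabla\varphi(x^0)+\tau c+\operatorname{Im}A^{\mathrm T}.\tag{17}$$

This path is $C^1$ by the implicit function theorem, and $\dot u$ is bounded by (8). Summing (3) shows that $x^k=x(\tau_k)$. Hence $s^k$ is the difference quotient of $u$ over $[\tau_k,\tau_{k+1}]$. We claim that

$$\lim_{\tau\to\infty}\dot u(\tau)\text{ exists, and hence equals }\lim_{\tau\to\infty}u(\tau)/\tau.\tag{18}$$

If the first limit did not exist, we could choose $\tau_{2k}\uparrow\infty$ along which $\dot u$ does not converge. We could then choose $\tau_{2k+1}\in(\tau_{2k},\tau_{2k+2})$ so close to $\tau_{2k}$ that $s^{2k}-\dot u(\tau_{2k})\to0$. The parameters $\lambda_k=(\tau_{k+1}-\tau_k)^{-1}$ would contradict (i).

For $a>0$, apply (18) to the problem

$$\min\{x_1:x_2=ax_1,\ x\ge0\}.\tag{19}$$

Here $x(\tau)=(y(\tau),ay(\tau))$, and $q(y)+aq(ay)-\tau$ is constant. Thus $y(\tau)$ decreases continuously to $0$, and

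$$\dot u_1=\Big(1+\frac{a^2\phi''(ay)}{\phi''(y)}\Big)^{-1}.\tag{20}$$

It follows that $\Lambda(a)\equiv\lim_{y\to0}a\phi''(ay)/\phi''(y)$ exists in $[0,\infty]$. By L'Hospital's rule, $q(ay)/q(y)\to\Lambda(a)$. Therefore $\Lambda$ is non-increasing, $\Lambda(1)=1$, $\Lambda(a^2)=\Lambda(a)^2$ and $\Lambda(1/a)=1/\Lambda(a)$.

If $\Lambda(a)>0$ for some $a>1$, these properties show that $\Lambda$ is finite and positive everywhere. Then $\phi''$ is regularly varying at $0$.

Otherwise $q(ay)/q(y)\to0$ for all $a>1$. Fix $a,r>1$ and take $y=\theta(ru)$. For large $u$ we have $q(ay)<q(y)/r=u$, and so $1\le\theta(u)/\theta(ru)<a$. Thus $\theta$ is slowly varying. Lemma A1 of the Appendix now shows that $\omega$ is slowly varying. ∎

The dual sequence can also diverge for constant parameters, even when its averages converge.

*Example 4.5* With $r=t^{-1/2}$, define $\phi$ by $-\phi'(t)=2r^2+2r\sin r+2\cos r$. Then $\phi''(t)=t^{-2}(2+\cos r)>0$ and $-\phi'(t)\sim2/t$. Consider (19) with $a=1/4$ and $\lambda_k=1$. Along the path, put $r=y(\tau)^{-1/2}$. Then

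$$\frac{d\tau}{dr}=2r(4+\cos r+\cos2r),\qquad\dot u_1=\frac{2+\cos r}{4+\cos r+\cos2r}.$$

Since $r\to\infty$ and $\dot r\to0$, the sequence $s_1^k=\int_k^{k+1}\dot u_1\,d\tau$ has both $1/2$ and $1/4$ as cluster points. On the other hand, $u_1\sim2/y$, $u_2\sim8/y$ and $\tau\sim4/y$. Hence the averages $k^{-1}\sum_{i<k}s^i=(u(k)-u(0))/k$ converge to $(1/2,2)$.

## 5. Final remarks

For the entropy, $s_j^k=\lambda_k\log(x_j^k/x_j^{k+1})$. With $\lambda_k\equiv\lambda$, Theorem 4.3 therefore gives

$$x_j^{k+1}/x_j^k\to e^{-s_j^*/\lambda}$$

for every problem (1) satisfying A1 and A2. Proposition 3.2(ii) implies $s_N^*>0$. So every coordinate that has a positive multiplier in some dual solution tends to zero Q-linearly, with an exact ratio determined by the centroid.

Proposition 4.2 also applies to other methods. For example, mirror descent replaces $f$ in (2) by its linearization at $x^k$, so that $Ps^k=P\nabla f(x^k)$. Suppose that H1 and H2 hold, that $\sum_k\lambda_k^{-1}=\infty$, and that $f$ is $C^1$, not necessarily convex. If the iterates are well defined and converge to $\bar x$, then $s^k\to s^*(\nabla f(\bar x))$.

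Three questions are not settled here. Theorem 4.3 says nothing about unbounded primal sequences, which can occur only when B1–B3 all fail. Theorem 4.4 concerns identical components, and for different components we give only sufficient conditions. Finally, its necessity proof allows unbounded $\{\lambda_k\}$, so it does not characterize convergence for constant parameters alone.

## Appendix A

We prove the lemma used in Theorem 4.4. Steps 1 and 2 identify the scaling limit of a quasi-arithmetic mean, a subject studied by Páles and Pasteczka [19], and place $-\theta$ in de Haan's class $\Pi$ [15, Chapter 3]. Step 3 passes to the derivative by a category argument of the kind used for uniform convergence theorems in regular variation.

**Lemma A1** *Let $\phi$ be as in Theorem 4.4, with $\phi'(1)=0$. Suppose that $\theta$ is slowly varying at $+\infty$, and that (18) holds for all three-variable linear programs satisfying A1 and A2 and all $x^0\in\mathcal F^0$. Then $\omega$ is slowly varying at $+\infty$.*

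*Proof* For $v,z\in\mathbb R$, put

$$\Theta(v)=\theta(e^v),\qquad W(v)=-\Theta'(v)=\omega(e^v)>0,\qquad\Delta(v,z)=\Theta(v)-\Theta(v+z).$$

The function $\Delta(v,\cdot)$ is increasing. We must show that $W(v+z)\sim W(v)$ as $v\to\infty$, for each $z$.

*Step 1: the test problems.* Let

$$\Omega=\{(p,c):0<p<1,\ 1<c_1<c_2<c_3<2\},\qquad a_p=(1-p,\,-1,\,p).$$

For $(p,c)\in\Omega$, consider $\min\{c^{\mathrm T}x:a_p^{\mathrm T}x=0,\ x\ge0\}$ with $x^0=(1,1,1)$. The point $u(\tau)=u(\tau;p,c)$ of the path (17) is the unique vector in $\tau c+\mathbb Ra_p$ satisfying

$$\theta(u_2)=(1-p)\,\theta(u_1)+p\,\theta(u_3).\tag{21}$$

It depends continuously on $(p,c)$ by the implicit function theorem, since $\theta'<0$. By (21), $u_2$ lies between $u_1$ and $u_3$.

Any vector $s=c+\eta a_p$ whose second entry lies between the other two satisfies

$$0<s_1\le s_2\le s_3,\qquad s_1<s_3.\tag{22}$$

Indeed, if $\eta\ge0$, then $s_1\ge c_1$ and $s_2\le c_2<c_3\le s_3$. If $\eta<0$, then $s_1<s_2$, so $s_2\le s_3<2$. This gives $|\eta|=s_2-c_2<1$, and hence $s_1>0$. In particular, (22) holds for $u(\tau)/\tau$ when $\tau>0$, and for its limit $s=s(p,c)$.

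Put $v_j(\tau)=\log u_j(\tau)$, $\alpha=\log(s_2/s_1)$ and $\beta=\log(s_3/s_1)>0$. Equation (21) reads

$$\Delta(v_1,v_2-v_1)=p\,\Delta(v_1,v_3-v_1).$$

As $\tau\to\infty$, the continuous function $v_1$ tends to $+\infty$, while $v_2-v_1\to\alpha$ and $v_3-v_1\to\beta$. Therefore, for each $\varepsilon>0$ and all large $v$,

$$\Delta(v,\alpha-\varepsilon)\le p\,\Delta(v,\beta+\varepsilon),\qquad p\,\Delta(v,\beta-\varepsilon)\le\Delta(v,\alpha+\varepsilon).\tag{23}$$

*Step 2: the increments of $\Theta$.* Since $\Theta(v)\to0$ and $\theta$ is slowly varying,

$$\int_V^\infty\Delta(v,z)\,dv=\int_V^{V+z}\Theta(v)\,dv=(z+o(1))\,\Theta(V)\qquad(V\to\infty).$$

Integrate (23) over $[V,\infty)$, divide by $\Theta(V)$, and let $V\to\infty$ and then $\varepsilon\to0$. This gives

$$\alpha=p\beta,\qquad\text{that is,}\qquad s_2=s_1^{1-p}s_3^p.\tag{24}$$

The line $c+\mathbb Ra_p$ contains at most one positive vector satisfying (24), because $s_2$ decreases along it while $s_1$ and $s_3$ increase.

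Given any $0<\alpha<\beta<\log2$, take $p=\alpha/\beta$ and $c=c_1(1,e^\alpha,e^\beta)$ with $c_1>1$ close to $1$. Then $(p,c)\in\Omega$ and $s(p,c)=c$. Thus (23) holds for all such $\alpha$ and $\beta$, with $p=\alpha/\beta$.

For $0<z<z'<\log2$, use the first inequality in (23) with $(\alpha,\beta)=(z+\varepsilon,z'-\varepsilon)$ and the second with $(\alpha,\beta)=(z-\varepsilon,z'+\varepsilon)$. Since $\varepsilon$ can be arbitrarily small, $\Delta(v,z)/\Delta(v,z')\to z/z'$. With $M(v)\equiv2\Delta(v,1/2)$, we therefore have $\Delta(v,z)\sim zM(v)$ for $0<z<\log2$.

Now use the identity $\Delta(v,z+z')=\Delta(v,z)+\Delta(v+z,z')$. Taking $z'=z\in(0,1/4]$ gives $M(v+z)\sim M(v)$. Iterating this relation and using the identity again, we obtain

$$M(v+z)\sim M(v),\qquad\Delta(v,z)/M(v)\to z\qquad\forall z\in\mathbb R.\tag{25}$$

The second limit is locally uniform in $z$, by monotonicity.

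*Step 3: the derivative of $\Theta$.* Differentiating (21) gives

$$W(v_2)\,\dot v_2=(1-p)W(v_1)\,\dot v_1+pW(v_3)\,\dot v_3.$$

By (18) and (22), $\tau\dot v_j=\tau\dot u_j/u_j\to1$. Hence, for every $(p,c)\in\Omega$,

$$R(\tau;p,c)\equiv\frac{W(v_2)}{(1-p)W(v_1)+pW(v_3)}\to1.$$

Fix $\varepsilon>0$. The sets

$$\Omega_T=\{(p,c)\in\Omega:|\log R(\tau;p,c)|\le\varepsilon\ \ \forall\tau\ge T\},\qquad T=1,2,\dots,$$

are relatively closed and cover $\Omega$. By Baire's theorem, one of them contains a neighborhood $U$ of some point $(p_0,c^0)$. Shrink $U$ so that $p/p_0$ and $(1-p)/(1-p_0)$ lie in $[e^{-\varepsilon},e^\varepsilon]$ on $U$.

Write $s=s(p_0,c^0)=c^0+\eta_0a_{p_0}$ and $\beta=\log(s_3/s_1)$. By (24), $\log(s_2/s_1)=p_0\beta$. Given $\tau>0$ and $z\in\mathbb R$, define

$$v=\log(\tau s_1),\qquad p=\frac{\Delta(v,p_0\beta+z)}{\Delta(v,\beta)},\qquad c=(s_1,\,s_2e^z,\,s_3)-\eta_0a_p.$$

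By (25), $p\to p_0+z/\beta$ as $\tau\to\infty$, locally uniformly in $z$. So there is $\delta>0$ such that $(p,c)\in U$ whenever $|z|\le\delta$ and $\tau$ is large.

By construction, the vector $\tau(s_1,s_2e^z,s_3)$ lies in $\tau c+\mathbb Ra_p$ and satisfies (21). It therefore equals $u(\tau;p,c)$. The choice of $U$ now gives, for all large $v$ and all $|z|\le\delta$,

$$e^{-2\varepsilon}\le\frac{W(v+p_0\beta+z)}{(1-p_0)W(v)+p_0W(v+\beta)}\le e^{2\varepsilon}.$$

The denominator does not depend on $z$. Consequently $e^{-4\varepsilon}\le W(v+z)/W(v)\le e^{4\varepsilon}$ for all large $v$ and $|z|\le\delta$. Integration over $z\in[0,\delta]$ yields

$$e^{-4\varepsilon}\le\frac{\Delta(v,\delta)}{\delta\,W(v)}\le e^{4\varepsilon}.$$

By (25), all cluster points of $M(v)/W(v)$ as $v\to\infty$ lie in $[e^{-4\varepsilon},e^{4\varepsilon}]$. Since $\varepsilon$ was arbitrary, $W\sim M$. The first relation in (25) then gives $W(v+z)\sim W(v)$ for every $z$. ∎
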